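# Asymptotically Tight Bounds for Stochastic Adwords with a Helpful Adversary

Claude

*Autonomous unpublished manuscript*

Devanur, Sivan and Azar showed that adwords with i.i.d. queries and budget to bid ratio $k$ admits a competitive ratio of $1-1/\sqrt{2\pi k}$, given the optimal budget consumptions. Their guarantee tolerates an adversary who reacts to the past. We determine how far it extends to an adversary who sees the future. Our adversary may only *raise* bids, and the benchmark remains the value of the unmodified distribution. If the adversary sees the next $L/k$ fraction of the sequence, then every online algorithm can be made to lose a fraction
$$(1-o(1))\,\frac{\ln L}{\pi}\cdot\frac{1}{\sqrt{2\pi k}}$$
of the benchmark as $L\to\infty$. This holds even for unweighted matching with a known distribution. The constant is the best possible: a minimax argument yields a matching algorithm when the budgets are saturated or the consumptions are given. We also give a simple algorithm that needs no consumption information and has ratio $1-O(\log k/\sqrt k)$ against unlimited lookahead. The algorithm of Devanur, Sivan and Azar can lose $\Omega(k^{-1/4})$ in this model.

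**Categories and Subject Descriptors:** F.2.0 [Analysis of Algorithms and Problem Complexity]

**Additional Key Words and Phrases:** Adwords, lower bounds, semi-random inputs, monotone adversary

## 1. INTRODUCTION

A search engine must hand each arriving query to an advertiser on the spot. The chosen advertiser pays its bid, up to what is left of its budget, and the engine wants to collect as much as possible. This is the adwords problem [Mehta et al. 2005].

Suppose that the $m$ queries are drawn independently from one distribution, and that every budget is at least $k$ times the corresponding bids. [Devanur et al. 2012] obtain all but a $1/\sqrt{2\pi k}$ fraction of the natural linear programming benchmark, however many advertisers there are. Of the distribution, their algorithm needs only the bid caps and the amount $C_i$ that each advertiser spends in an optimal solution. The guarantee is also robust: an adversary may pick a new distribution at each step, after looking at the past, provided that it still supports these amounts.

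In particular, an adversary who raises bids as the queries come does no harm. What if this adversary also sees queries that have not yet arrived? Every assignment that was available remains available and pays at least as much, so one might expect nothing to change.

We show that the optimal loss does change, and we find its leading term. Measure the adversary's lookahead in units of $m/k$ steps, the time in which an evenly paced advertiser spends $1/k$ of its budget. A lookahead of $L$ units multiplies the loss by $(1+o(1))(\ln L)/\pi$. So, with the $C_i$ given, the rate $1-O(1/\sqrt k)$ survives exactly when $L$ is bounded. Table I collects the bounds.

**Table I. Fraction of the benchmark lost to an adversary who raises bids.**

| Lookahead | Algorithm | Worst-case loss |
|---|---|---|
| none | [Devanur et al. 2012], given the $C_i$ | at most $1/\sqrt{2\pi k}$ |
| $L$ units, $L\to\infty$ | best possible, given the $C_i$ | $(1+o(1))\frac{\ln L}{\pi}\big/\sqrt{2\pi k}$ |
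| unlimited | Algorithm 1 below, without the $C_i$ | at most $(2\lceil\log_2k\rceil+9)/\sqrt k$ |
| $O(\sqrt k)$ units | [Devanur et al. 2012], given the $C_i$ | $\Omega(k^{-1/4})$ |

The hard distribution is as simple as possible: each query interests one uniformly random advertiser. Left alone, the algorithm has no decisions to make and loses at most $1/\sqrt{2\pi k}$. The adversary only adds edges, and the added edges make every algorithm worse by an unbounded factor.

These results have two limitations. The lower bound uses a number of advertisers that is very large in terms of $k$. The algorithm with the sharp constant is shown to exist, and we do not claim that it is efficient.

### 1.1. Related Work

The closest work is [Devanur et al. 2012], whose robustness result is set in the adversarial stochastic input model of [Devanur et al. 2011]. For random arrival order, [Kesselheim et al. 2014] obtain $1-O(1/\sqrt k)$ without consumption information. [Balseiro et al. 2023] analyze dual price updates under corrupted, ergodic and periodic inputs. Our algorithms use the same standard pricing framework.

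Adversaries who increase values appear in the prophet-with-augmentations model of [Immorlica et al. 2020]. For packing problems with large budgets in that model, [Argue et al. 2022] obtain a constant ratio and [Ghuge et al. 2025] obtain $1-\epsilon$. The augmentations there do not anticipate future draws, which corresponds to our lookahead zero. [Esfandiari et al. 2015] and [Garg et al. 2020] study injected inputs, and the latter stress that their adversary must not see the random order. We know of no earlier tight bound for adwords when helpful changes may depend on the future.

Outside online algorithms, it is customary to let a monotone adversary see the entire random input [Blum and Spencer 1995; Feige and Kilian 2001]. Such adversaries are known to hurt in community detection [Moitra et al. 2016] and in learning [Larsen et al. 2026].

Our analytic tools are classical. The Hilbert matrix is the standard example for the logarithmic cost of triangular truncation [Kwapień and Pełczyński 1970]. The dyadic decomposition in Sections 4 and 5 comes from the Rademacher–Menshov theorem [Rademacher 1922; Menshov 1923]. The square root of the summation matrix, used in Section 5, is familiar from private counting [Fichtenberger et al. 2023].

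### 1.2. The Construction

The adversary gathers advertisers into *pools*, and shows each query as adjacent to the whole pool of its original advertiser. Over time the pools split according to *signals* attached to their members. As in the lower bound of [Karp et al. 1990], the algorithm cannot tell how a pool is going to split. In effect it must give each member the pool's average demand.

Let $c_r$ be an advertiser's own demand in phase $r$. Its final load then behaves like a sum of forecasts,
$$\sum_r \mathbb E[c_r\mid\text{its signals up to phase } r].$$
If the signals say nothing about later phases, the centered forecasts are martingale differences, and the load deviates from its mean by $O(\sqrt k)$.

With lookahead, the adversary can arrange that the normalized demand vector is close to $Ug$. Here $g$ is a vector of independent Gaussian signals and $U$ is any orthogonal matrix. The forecasts are then governed by the lower triangle of $U$. Deleting the upper triangle can increase the norm of a matrix by a logarithmic factor. The loads therefore spread out more than the demands do, and the excess over the budgets is wasted.

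## 2. PRELIMINARIES AND MAIN RESULTS

### 2.1. Adwords with a helpful adversary

Advertiser $i\in[n]$ has a budget $B_i$ and a bid cap $b_i\le B_i$. Write $k_i=B_i/b_i$. The algorithm knows these numbers and the number of queries $m$. Bids are multiples of a known currency unit, and no bound depends on the size of the unit.

Queries $j_1,\dots,j_m$ are drawn i.i.d. from a distribution $\mathcal D$, and query $j$ carries bids $b_{ij}\in[0,b_i]$. At step $t$, a *helpful adversary with lookahead $h$* chooses bids
$$b'_{it}\in[b_{ij_t},\,b_i].$$
The choice may depend on $j_1,\dots,j_{t+h}$, on the adversary's coins and on the algorithm's earlier decisions. The algorithm sees only the bids $b'_{it}$, and irrevocably assigns the query to at most one advertiser. If the bids assigned to $i$ add up to $X_i$, the revenue is $\sum_i\min(X_i,B_i)$.

### 2.2. Benchmark

As in [Devanur et al. 2012], the benchmark OPT is the value of the *distribution instance*:
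$$\max\sum_{i,j}m\mathcal D(j)b_{ij}x_{ij}\quad\text{s.t.}\quad \sum_j m\mathcal D(j)b_{ij}x_{ij}\le B_i\ \ \forall i,\qquad \sum_i x_{ij}\le1\ \ \forall j,\qquad x\ge0 .$$
Fix an optimal solution $x^*$, and let $C_i$ be the amount that $i$ spends in it, so that $\mathrm{OPT}=\sum_iC_i$. The instance is *saturated* if $C_i=B_i$ for all $i$.

The benchmark gives no credit for the raises. If it did, a distribution with all bids zero would turn the model into the fully adversarial one.

### 2.3. Results

For integers $2\le L\le k$, define
$$\ell(k,L)=\frac{\ln L}{\pi}\cdot\frac1{\sqrt{2\pi k}} .$$
Throughout, $o(1)$ tends to zero as $L\to\infty$, uniformly in all other parameters. A lookahead of $Lm/k$ with $L=k$ lets the adversary see the whole sequence.

*2.3.1. Main result.*

**THEOREM 2.1.** *For all integers $k\ge L$, there are a saturated instance with all budgets $k$ and a helpful adversary with lookahead $Lm/k$ such that every randomized online algorithm has expected revenue at most*
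$$\bigl(1-(1-o(1))\,\ell(k,L)\bigr)\,\mathrm{OPT}.$$
*All bids, original and raised, are $0$ or $1$. The adversary ignores the algorithm's decisions, and the algorithm may know both $\mathcal D$ and the adversary's strategy.*

In this instance the expected hindsight optimum, with or without the raises, is at least $(1-1/\sqrt{2\pi k})\mathrm{OPT}$ [Devanur et al. 2012, Lemma 3.1]. The theorem therefore also holds against the hindsight optimum.

*2.3.2. Tightness.*

**THEOREM 2.2.** *Suppose that $k_i\ge k$ for all $i$ and that the lookahead is at most $Lm/k$, for known integers $k\ge L$. There is a deterministic algorithm, independent of $\mathcal D$, with expected revenue at least*
$$\mathrm{OPT}-(1+o(1))\,\ell(k,L)\sum_iB_i .$$
*If the $C_i$ are given, there is one with expected revenue at least $\bigl(1-(1+o(1))\ell(k,L)\bigr)\mathrm{OPT}$.*

*2.3.3. Explicit algorithms.* For unlimited lookahead, a simple rule attains the optimal order.

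**THEOREM 2.3.** *There is a deterministic algorithm that knows only $m$, the budgets and the bid caps, and against any lookahead has expected revenue at least*
$$\sum_iC_i\Bigl(1-\frac{2\lceil\log_2k_i\rceil+9}{\sqrt{k_i}}\Bigr).$$
*It uses $O(mn)$ arithmetic operations. The bound holds even if the draws are only pairwise independent.*

The original algorithm does not attain this order.

**THEOREM 2.4.** *For all large integers $k$, there are an instance with two advertisers, $m=8k$ and $\min_ik_i=k$, and a helpful adversary with lookahead $O(\sqrt k)$, for which Algorithm 2 of [Devanur et al. 2012] has expected revenue at most $(1-\Omega(k^{-1/4}))\mathrm{OPT}$.*

*Organization.* Section 3 proves Theorem 2.1. Section 4 reduces the design of algorithms to a single advertiser and proves Theorem 2.3. Section 5 uses that reduction for Theorem 2.2, and Section 6 proves Theorem 2.4.

## 3. THE LOWER BOUND

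### 3.1. Pooling adversaries

There are $n$ advertisers of budget $k$, and $m=nk$. Each query has bid $1$ for one uniformly random advertiser, its *owner*, and bid $0$ for the others. Thus $\mathrm{OPT}=nk$.

We may assume that $L$ is large. Set
$$w=\lceil\ln L\rceil,\qquad T=\lfloor L/w^2\rfloor,\qquad N=T\lfloor k/(wT)\rfloor,\qquad w_0=k-Nw .$$
Then $0\le w_0<wT\le k/w$. Hence $Nw=(1-o(1))k$, and also $\ln T=(1-o(1))\ln L$.

Phase $0$ consists of the first $nw_0$ steps. Each of the phases $1,\dots,N$ has $nw$ steps, and these phases are grouped into *blocks* of $T$. A block lasts $nwT\le Lm/k$ steps, so the adversary sees all of it when it begins.

A *signal model* is a joint law of $(c_1,\dots,c_N,s_1,\dots,s_N)$ with three properties:

- the counts $c_r$ are i.i.d. Poisson with mean $w$;
- the signals $s_r$ take finitely many values;
- different blocks are independent.

A signal model defines an adversary. Let $c_{ir}$ be the number of queries owned by $i$ in phase $r$. At the start of a block, the adversary draws each advertiser's signals $s_{ir}$ for that block, independently across advertisers. It uses the model's conditional law given that advertiser's counts in the block.

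In phase $r$, two advertisers belong to the same *pool* if their first $r$ signals agree. The adversary raises to $1$ the bid of everyone in the owner's pool. In phase $0$ there is a single pool.

**LEMMA 3.1.** *Fix a signal model and a function $\beta=\beta(s_1,\dots,s_N)\in[0,1]$, and let $\beta_r=\mathbb E[\beta\mid s_1,\dots,s_r]$. For every $\epsilon>0$ and all large $n$, every algorithm has expected revenue at most*
$$n\Bigl(k-\sum_{r=1}^N\mathbb E[\beta_r(w-c_r)]+\epsilon\Bigr).$$

PROOF. Let $\beta^{(i)}$ be the value of $\beta$ on the signals of $i$. Let $x_{ir}$ be the total bid assigned to $i$ in phase $r$. A minimum is at most any convex combination, so
$$\text{revenue}\le\sum_i(1-\beta^{(i)})k+\sum_{r=0}^N\sum_i\beta^{(i)}x_{ir}.\tag{1}$$

Let $\mathcal O_r$ consist of the algorithm's coins, everyone's first $r$ signals, and the queries as shown up to the end of phase $r$. It determines every $x_{ir}$. Exchanging the names of two advertisers in all draws and signals preserves the law of the process. If the two share a pool in phase $r$, they shared a pool in all earlier phases, so the exchange also leaves $\mathcal O_r$ unchanged. Hence $\mathbb E[\beta^{(i)}\mid\mathcal O_r]$ is constant on each pool.

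Let $\bar\beta_P$ be the average of $\beta^{(i)}$ over a pool $P$. The total bid assigned to $P$ is at most the number of queries that its members own. Therefore
$$\mathbb E\sum_i\beta^{(i)}x_{ir}=\mathbb E\sum_P\bar\beta_P\sum_{i\in P}x_{ir}\le\mathbb E\sum_P\bar\beta_P\sum_{i\in P}c_{ir}.\tag{2}$$
The right side does not depend on the algorithm.

Let $n\to\infty$. The count vectors of any two advertisers converge in law to independent Poisson vectors, and have bounded fourth moments. So for any function of one advertiser's counts and signals that grows at most linearly in the counts, its average over the advertisers converges in probability to its expectation in the model.

For $r\ge1$, consider the pool $P$ with signal prefix $\sigma$. We obtain
$$\bar\beta_P\to\mathbb E[\beta\mid s_{\le r}=\sigma],\qquad \frac1n\sum_{i\in P}c_{ir}\to\mathbb E[c_r\mathbf 1\{s_{\le r}=\sigma\}].$$
There are finitely many prefixes, and the last sum in (2) is at most $nw$. Thus the right side of (2), divided by $n$, tends to $\mathbb E[\beta_rc_r]$. For $r=0$ it tends to $w_0\mathbb E\beta$. Substitute these limits in (1), and use $\mathbb E\beta_r=\mathbb E\beta$ and $k=w_0+Nw$. $\square$

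### 3.2. Signals from the Hilbert matrix

Let $H$ be the $T\times T$ matrix with entries
$$H_{ru}=\frac1{\pi(r-u+\frac12)}=\frac1{2\pi\mathrm i}\int_0^{2\pi}e^{\mathrm i\theta/2}e^{\mathrm i(r-u)\theta}\,d\theta .$$
The integral formula, Cauchy–Schwarz and Parseval give $|a^{\mathsf T}Hb|\le\|a\|\|b\|$ for all vectors $a,b$. Let $U$ be the $N\times N$ block diagonal matrix with one copy of $H$ for each block. Then $UU^{\mathsf T}\preceq I$.

Take independent standard Gaussian vectors $g,g'\in\mathbb R^N$, and set
$$z=Ug+(I-UU^{\mathsf T})^{1/2}g' .$$
The vector $z$ is again standard Gaussian. Let $c_r=F(z_r)$, where $F$ is the nonincreasing map that takes a standard Gaussian to a Poisson variable of mean $w$. The $c_r$ are then i.i.d. Poisson, and different blocks of $(c,g)$ are independent. Write $G_r=g_1+\dots+g_r$.

**LEMMA 3.2.** *Let $\alpha_r=\Pr[G_N>0\mid g_1,\dots,g_r]$. Then*
$$\sum_{r=1}^N\mathbb E[\alpha_r(w-c_r)]\ge(1-o(1))\,k\,\ell(k,L).$$

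PROOF. Write $(w-c_r)/\sqrt w=z_r+e(z_r)$, and let $\eta=\|e(z_r)\|_2$. The error $e(z_r)$ has mean zero. As $w\to\infty$, the quantiles of the normalized Poisson law converge to those of the Gaussian, so $e\to0$ pointwise. Both laws have second moment $1$, so the convergence also holds in $L^2$. Hence $\eta=o(1)$.

Let $\kappa_r=\mathbb E[z_rG_r]=\sum_{u\le r}U_{ru}$. If $r$ is the $v$-th phase of its block, then
$$\pi\kappa_r=\sum_{j=0}^{v-1}\frac1{j+\frac12}\in[\ln v,\ \ln v+2].$$
Since $\ln T!\ge T(\ln T-1)$, we get $\sum_r\kappa_r\ge N(\ln T-1)/\pi$.

We have $\mathbb E[z_r\mid g_{\le r}]=\sum_{u\le r}U_{ru}g_u$. By symmetry, $\mathbb E[g_u\mathbf 1\{G_N>0\}]=\mathbb E[G_N^+]/N=1/\sqrt{2\pi N}$. Therefore
$$\mathbb E[\alpha_rz_r]=\mathbb E\bigl[\mathbf 1\{G_N>0\}\,\mathbb E[z_r\mid g_{\le r}]\bigr]=\frac{\kappa_r}{\sqrt{2\pi N}} .$$

For the error term we use the inequality of [Gebelein 1941]: if two jointly Gaussian variables have correlation $\varrho$, then square-integrable functions of them have correlation at most $|\varrho|$ in absolute value. Here $\alpha_r\in[0,1]$ is a function of $G_r$, and $G_r$ has correlation $\kappa_r/\sqrt r$ with $z_r$. So
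$$|\mathbb E[\alpha_re(z_r)]|\le\frac{\eta\kappa_r}{2\sqrt r}.$$
Summing over $r$ gives
$$\sum_r\mathbb E[\alpha_r(w-c_r)]\ge\frac{\sqrt{wN}}{\pi}\Bigl(\frac{\ln T-1}{\sqrt{2\pi}}-\eta(\ln T+2)\Bigr)=(1-o(1))\frac{\ln L}{\pi}\sqrt{\frac k{2\pi}} .\qquad\square$$

PROOF OF THEOREM 2.1. Let $s_r$ be the cell containing $g_r$ in a finite partition of the line. This is a signal model. Take $\beta=\Pr[G_N>0\mid s_1,\dots,s_N]$.

Along a refining sequence of partitions that generates the Borel sets, martingale convergence gives $\beta_r\to\alpha_r$ in $L^2$. For a fine enough partition, the sums in Lemmas 3.1 and 3.2 therefore differ by at most $1$. Apply Lemma 3.1 with $\epsilon=1$. The additive errors are negligible because $k\,\ell(k,L)\to\infty$. $\square$

## 4. GENERAL INSTANCES WITHOUT CONSUMPTION INFORMATION

### 4.1. Pricing algorithms

In a *pricing algorithm*, advertiser $i$ has a price $p_{it}$ at step $t$ that depends only on the bids assigned to $i$ so far. The query goes to an advertiser maximizing $(1-p_{it})b'_{it}$ if this maximum is positive, and is discarded otherwise. Let $x_{it}=b'_{it}$ if the query goes to $i$, and $x_{it}=0$ otherwise.

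For the analysis, give the $t$-th draw at most one *label*, equal to $i$ with probability $x^*_{ij_t}$, using fresh coins. Fix constants $\theta_i\in[0,1]$. Let $y_{it}=\theta_ib_{ij_t}$ if the label is $i$, and $y_{it}=0$ otherwise. For each $i$, the $y_{it}$ are i.i.d. with mean $\theta_iC_i/m$. Put $Y_i=\sum_ty_{it}$ and
$$\Gamma_i=Y_i-(X_i-B_i)^++\sum_tp_{it}(x_{it}-y_{it}).\tag{3}$$

**LEMMA 4.1.** *The revenue of a pricing algorithm is always at least $\sum_i\Gamma_i$.*

PROOF. At most one $y_{it}$ is nonzero at step $t$, and $0\le y_{it}\le b'_{it}$. The algorithm's choice therefore gives $\sum_i(1-p_{it})x_{it}\ge\sum_i(1-p_{it})y_{it}$. Sum over $t$ and use $\min(X_i,B_i)=X_i-(X_i-B_i)^+$. $\square$

We can now treat each advertiser separately. Drop the index $i$, and rescale so that the bid cap is $1$ and the budget is $k$. If $m\le k$, then price zero gives $\Gamma=Y$. So here and in Section 5 we assume $m>k$.

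### 4.2. A dyadic price rule

Ordinary dual descent updates the price from its last value. Our rule updates it from an average of earlier values, one for each dyadic time scale that has just ended.

---

**ALGORITHM 1: Price rule for one advertiser**

**Input:** $k$, $m$ and $\lambda>0$ such that $k'=k-\lambda(J+1)>0$, where $J=\lceil\log_2k\rceil$.

Set $N=2^J$, $t_r=\lfloor rm/N\rfloor$ and $q_0=0$. For $r=1,\dots,N$:

1. Let $w_r=k'(t_r-t_{r-1})/m$, and let $v_r$ be the number of integers $j\ge0$ with $2^j\mid r$.
2. Set $e_r=1/(\lambda v_r)$ and $a_r=\frac1{v_r}\sum_{j=0}^{v_r-1}q_{r-2^j}-e_rw_r$.
3. At each step $t\in(t_{r-1},t_r]$, post the price $p_t=(a_r+2e_r(z+1))^+$, where $z$ is the total bid assigned so far in this phase.
4. With $z_r$ the total for the phase, set $q_r=(a_r+e_rz_r)^+$.

---

**LEMMA 4.2.** *Let the $y_t\in[0,1]$ be pairwise independent with mean $C/m$, where $C\le k'$. Let the $x_t\in[0,1]$ depend on them in any way, subject to $x_t=0$ whenever $p_t\ge1$. Then Algorithm 1 ensures $X\le k$ and $\mathbb E\Gamma\ge C(1-(J+8)/\lambda)$.*

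PROOF. First, $q_r\le1$ for all $r$, by induction. If $z_r=0$, then $q_r$ is at most an average of earlier values. Otherwise $q_r$ is at most the price at the last assignment of the phase, which is below $1$.

For $0\le j<v_r$ let $d_{rj}=q_r-q_{r-2^j}$, and put $V=\sum_{r,j}d_{rj}^2$. Step 4 gives
$$z_r-w_r\le\lambda\sum_{j<v_r}d_{rj},\qquad\text{with equality if }q_r>0.\tag{4}$$
For each $j$, the $d_{rj}$ telescope to $q_N$. Summing (4) yields $X-k'\le\lambda(J+1)$, that is, $X\le k$.

Next, multiply (4) by $q_r$ and use $2q_rd_{rj}=q_r^2-q_{r-2^j}^2+d_{rj}^2$. Telescoping again gives
$$\sum_rq_r(z_r-w_r)\ge\frac\lambda2V.\tag{5}$$

Let $Y_r$ be the sum of the $y_t$ in phase $r$, and let $\xi_r=Y_r-\mathbb EY_r$. Note that $\mathbb EY_r\le w_r\le2$. Within phase $r$ we have
$$\sum_tp_tx_t\ge\int_0^{z_r}(a_r+2e_ru)^+du\ge q_rz_r,\qquad p_t\le q_r+e_r(z_r+2).$$
Together with (5), this gives
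$$\Gamma-Y\ge\frac\lambda2V-\sum_rq_r\xi_r-\sum_re_r(z_r+2)Y_r.\tag{6}$$

By (4), $e_r(z_r+2)\le(\sum_jd_{rj}^2)^{1/2}+4/\lambda$. So the last sum in (6) is at most
$$\frac\lambda4V+\frac1\lambda\sum_r(Y_r^2+4Y_r).$$

For the other sum, let $2^{j(r)}$ be the largest power of two dividing $r$. Repeatedly deleting the lowest nonzero binary digit of an index $u$ leads to $0$. This chain visits $r$ exactly when $r\le u<r+2^{j(r)}$, and $q_u$ is the sum of $d_{r,j(r)}$ along it. Let $\Xi_r$ be the sum of $\xi_u$ over the indices $u\le N$ whose chain visits $r$. Then
$$\sum_uq_u\xi_u=\sum_rd_{r,j(r)}\Xi_r\le\frac\lambda4V+\frac1\lambda\sum_r\Xi_r^2 .$$

The terms in $V$ cancel in (6), and what remains does not involve the $x_t$. Pairwise independence gives $\operatorname{Var}Y_r\le\mathbb EY_r$. Each chain has at most $J+1$ nonzero terms, so $\mathbb E\sum_r\Xi_r^2\le(J+1)C$. Also $\mathbb EY_r^2\le3\mathbb EY_r$, so $\mathbb E\sum_r(Y_r^2+4Y_r)\le7C$. $\square$

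PROOF OF THEOREM 2.3. For each advertiser take $\lambda=\sqrt k$ and $\theta=k'/k=1-(J+1)/\sqrt k$. Apply Lemma 4.2 with $\theta C$ in place of $C$:
$$\mathbb E\Gamma\ge\theta C\Bigl(1-\frac{J+8}{\sqrt k}\Bigr)\ge C\Bigl(1-\frac{2J+9}{\sqrt k}\Bigr).$$
If $k'\le0$, use the constant price $1$ and $\theta=0$ instead. Then $\Gamma=0$, which satisfies the same final bound. Now apply Lemma 4.1. The running time follows from $\sum_rv_r<2N<4m$. $\square$

## 5. MATCHING THE CONSTANT

### 5.1. Sums of forecasts

The next lemma says that no choice of signals does asymptotically better than that of Section 3.2. The variables $\xi_r$ need not be adapted to the filtration.

**LEMMA 5.1.** *Conditionally on a random variable $\omega$, let $\xi_1,\dots,\xi_k$ be independent and centered, with fourth moments at most $14$, and let any $u$ consecutive ones have total variance at most $u+1$. Let $(\mathcal F_s)$ be a filtration with $\mathbb E[\xi_r\mid\mathcal F_s]=0$ whenever $r-s>L$. Then $S=\sum_r\mathbb E[\xi_r\mid\mathcal F_{r-1}]$ satisfies*
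$$\mathbb ES^+\le(1+o(1))\,k\,\ell(k,L).$$

PROOF. Let $T$ be a power of two in $[L/(2\ln L),\,L/\ln L]$. Split the indices into $M=\lceil k/T\rceil\ge\ln L$ blocks of length $T$, padding the last block with zeros. Set
$$\Lambda=1+\frac{1+\ln T}{\pi},\qquad\sigma^2=\Lambda^2(T+1).$$
Then $\sigma\sqrt M=(1+o(1))\frac{\ln L}\pi\sqrt k$.

Consider one block, with its indices renumbered $1,\dots,T$. Write $\mathbb E_s$ for conditional expectation given $\mathcal F_s$, and $\Delta_s=\mathbb E_s-\mathbb E_{s-1}$. The block contributes $F+D$ to $S$, where
$$F=\mathbb E_0\sum_r\xi_r,\qquad D=\sum_r(\mathbb E_{r-1}-\mathbb E_0)\xi_r=\sum_{s=1}^{T-1}\Delta_s\sum_{r>s}\xi_r .$$
We write $F_b$ and $D_b$ when the block $b$ needs to be named.

*The terms $F_b$ are negligible.* We have $\mathbb EF_b^2\le T+1$. If $(b-b')T\ge L$, then $F_b$ has conditional mean zero at the start of block $b'$, so it is orthogonal to $F_{b'}$. Hence
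$$\mathbb E\Bigl(\sum_bF_b\Bigr)^2\le\Bigl(\frac{2L}T+1\Bigr)M(T+1)=O(k\ln L).\tag{7}$$

*The conditional variance of $D$.* Let $a_j=\binom{2j}j4^{-j}$ be the coefficients of $(1-x)^{-1/2}$. They satisfy $\sum_{j\le u}a_ja_{u-j}=1$ for all $u\ge0$, and $a_j\le(\pi j)^{-1/2}$ for $j\ge1$. In particular,
$$\sum_{j<T}a_j^2\le\Lambda,\qquad\sum_{j<T}a_j=O(\sqrt T).$$
Define $\zeta=R\xi$ by $\zeta_u=\sum_{r\ge u}a_{r-u}\xi_r$. The convolution identity gives $\sum_{r>s}\xi_r=\sum_{u>s}a_{u-s-1}\zeta_u$. By orthogonality of martingale differences and Cauchy–Schwarz,
$$\mathbb E_0D^2=\sum_s\mathbb E_0\Bigl(\sum_{u>s}a_{u-s-1}\Delta_s\zeta_u\Bigr)^2\le\Lambda\sum_{u,s}\mathbb E_0(\Delta_s\zeta_u)^2\le\Lambda\,\mathbb E_0\|\zeta\|^2 .$$

Given $\omega$, the quantity $\|\zeta\|^2=\xi^{\mathsf T}R^{\mathsf T}R\xi$ has mean at most $\Lambda(T+1)$. It is a quadratic form in independent centered variables with bounded fourth moments. Its variance given $\omega$ is therefore
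$$O(\|R^{\mathsf T}R\|_F^2)=O(\|R\|_{\mathrm{op}}^2\|R\|_F^2)=O(T^2\Lambda).$$
By Jensen's inequality,
$$\mathbb E(\mathbb E_0D^2-\sigma^2)^+\le\Lambda\,\mathbb E\bigl(\|\zeta\|^2-\Lambda(T+1)\bigr)^+=O(\sigma^2/\sqrt\Lambda).\tag{8}$$

*The fourth moment of $D$.* Telescope $\mathbb E_{r-1}-\mathbb E_0$ along the binary chain of $r-1$, as in Lemma 4.2. This writes $D=\sum_{j<\log_2T}D^{(j)}$, where
$$D^{(j)}=\sum_s(\mathbb E_s-\mathbb E_{s-2^j})\sum_{r=s+1}^{s+2^j}\xi_r$$
and $s$ ranges over the odd multiples of $2^j$ below $T$. These are $T/2^{j+1}$ martingale differences, each of $L^4$ norm $O(2^{j/2})$.

Martingale differences $Z_s$ satisfy $\|\sum_sZ_s\|_4^2\le K\sum_s\|Z_s\|_4^2$ for an absolute constant $K$, by the square function inequality [Burkholder 1973] and Minkowski's inequality. Thus $\|D^{(j)}\|_4=O(\sqrt T)$, and
$$\|D\|_4=O(\sqrt T\log T)=O(\sigma).\tag{9}$$

*A hybrid argument.* The variables $d_b=D_b/(\sigma\sqrt M)$ are martingale differences. Following Lindeberg's method, we replace them by Gaussians one at a time. Let $g,g_1,\dots,g_M$ be standard Gaussians, independent of each other and of everything else. For $\delta>0$, the function $f(x)=\mathbb E(x+\delta g)^+$ satisfies
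$$f(x)\ge x^+,\qquad0\le f''\le1/\delta,\qquad|f'''|\le1/\delta^2.$$

Let $W_b=d_1+\dots+d_b+(g_{b+1}+\dots+g_M)/\sqrt M$. Expand $f(W_b)$ and $f(W_{b-1})$ around the sum of their common terms. The first-order terms have mean zero. By (8) and (9),
$$\mathbb Ef(W_b)-\mathbb Ef(W_{b-1})\le O\Bigl(\frac1{\delta M\sqrt\Lambda}+\frac1{\delta^2M^{3/2}}\Bigr).$$
Also $\mathbb Ef(W_0)=\sqrt{(1+\delta^2)/(2\pi)}$. Take $\delta=(\ln L)^{-1/8}$ and sum over $b$ to get
$$\mathbb E\Bigl(\sum_bD_b\Bigr)^+\le(1+o(1))\frac{\sigma\sqrt M}{\sqrt{2\pi}}=(1+o(1))\,k\,\ell(k,L).$$
By (7), the terms $F_b$ add only $O(\sqrt{k\ln L})$, which is of lower order. $\square$

### 5.2. From forecasts to prices

Use $B_i/k$ as the bid cap of advertiser $i$, rescale as in Section 4.1, and take $\theta=1$. Let $h=\lfloor Lm/k\rfloor$. The possible values of $x_t$ form a finite set $\mathcal X\subset[0,1]$. A *price rule* is a collection of maps $p_t:\mathcal X^{t-1}\to[0,1]$.

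A *scenario* is a joint law of $(x,y)\in\mathcal X^m\times[0,1]^m$ such that:

- the $y_t$ are i.i.d. with mean at most $k/m$;
- $y_s$ is independent of $(x_1,\dots,x_t)$ whenever $s>t+h$.

Any pricing algorithm, run against any helpful adversary with lookahead at most $h$, produces a scenario for each advertiser.

**LEMMA 5.2.** *There is a price rule with $\mathbb E[Y-\Gamma]\le(1+o(1))\,k\,\ell(k,L)$ in every scenario.*

PROOF. The price rules form a finite-dimensional cube. For a fixed scenario, $\mathbb E[Y-\Gamma]$ is an affine function on this cube. By compactness, it suffices to find a rule for each finite set of scenarios. By the minimax theorem, it then suffices to find one for each finite mixture of scenarios.

Fix such a mixture, and let $\omega$ be the index of the scenario drawn. Define the martingale $q_t=\Pr[X>k\mid x_1,\dots,x_t]$, and take $p_t=q_{t-1}$. Since
$$\mathbb E(X-k)^+=\mathbb E[q_m(X-k)]=\sum_t\mathbb E[q_tx_t]-kq_0,$$
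equation (3) gives
$$\mathbb E[Y-\Gamma]=\sum_t\mathbb E[(q_t-q_{t-1})x_t]+\sum_t\mathbb E[q_{t-1}y_t]-kq_0.\tag{10}$$

The martingale has total variance at most $1/4$, and it is constant once the assigned bids exceed $k$. Up to that moment, the $x_t^2$ add up to at most $k+1$. By Cauchy–Schwarz, the first sum in (10) is at most $\frac12\sqrt{k+1}$.

For the second sum, divide time into $k$ phases ending at the steps $t_r=\lfloor rm/k\rfloor$. Let $\mathcal F_r$ be generated by $x_1,\dots,x_{t_r}$, and put $Q_r=q_{t_r}$. Let $Y_r$ be the sum of the $y_t$ in phase $r$, and set $\mu_r=\mathbb E[Y_r\mid\omega]$ and $\xi_r=Y_r-\mu_r$. Then $\mu_r\le k(t_r-t_{r-1})/m\le2$, so $\sum_r\mathbb EY_r^2\le3k$.

Replace $q_{t-1}$ by $Q_{r-1}$ throughout phase $r$. By Doob's $L^2$ maximal inequality and Cauchy–Schwarz, the total cost of doing so is at most
$$2\Bigl(\sum_r\mathbb E(Q_r-Q_{r-1})^2\Bigr)^{1/2}\Bigl(\sum_r\mathbb EY_r^2\Bigr)^{1/2}\le\sqrt{3k}.$$
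Moreover $\sum_r\mathbb E[Q_{r-1}\mu_r]\le kq_0$. With $S=\sum_r\mathbb E[\xi_r\mid\mathcal F_{r-1}]$, we obtain
$$\mathbb E[Y-\Gamma]\le\sum_r\mathbb E[Q_{r-1}\xi_r]+O(\sqrt k)=\mathbb E[q_mS]+O(\sqrt k)\le\mathbb ES^++O(\sqrt k).$$

It remains to check the hypotheses of Lemma 5.1. Any $u$ consecutive phases contain at most $um/k+1$ steps, so their total variance given $\omega$ is at most $u+1$. Also $\mathbb E[\xi_r^4\mid\omega]\le\mu_r+3\mu_r^2\le14$. Finally, $r-s>L$ implies $t_{r-1}\ge t_s+h$, and hence $\mathbb E[\xi_r\mid\mathcal F_s,\omega]=0$. $\square$

PROOF OF THEOREM 2.2. The first claim follows from Lemmas 4.1 and 5.2.

For the second, choose each advertiser's rule according to its rescaled consumption $C$. If $C\ge k-k^{3/4}$, use Lemma 5.2, whose loss is then at most $(1+o(1))\ell(k,L)C$. Otherwise use Algorithm 1 with $\lambda=k^{3/4}/(J+1)$, so that $C\le k'$. By Lemma 4.2 its loss is $O(Ck^{-3/4}\log^2k)$, which is $o(1)\,\ell(k,L)C$. Add the bounds using Lemma 4.1. $\square$

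## 6. THE RESIDUAL REVENUE ALGORITHM UNDER LOOKAHEAD

We now prove Theorem 2.4. The adversary moves the remaining budget up and down in step with future demand, through raises that gain the algorithm almost nothing.

Let $m=8k$, and let the currency unit be $1/m$. The two budgets are $k$ and $m$, and both bid caps are $1$. A query has bids $(1,0)$ with probability $1/8$, and $(0,\frac14)$ otherwise. Let $I_t$ indicate that the $t$-th draw is of the first kind. Then $C_1=k$ and $\mathrm{OPT}=11k/4$.

Let $V_l(R)=\mathbb E\min(R,\mathrm{Bin}(l,\frac18))$. Algorithm 2 of [Devanur et al. 2012] assigns each query to the advertiser with the larger score. The second advertiser's score is its bid, since its budget never binds. With remaining budget $R$, the first advertiser's score for a bid $b$ is
$$\psi_t(b)=\min(b,R)+V_{m-t}((R-b)^+)-V_{m-t}(R)=\int_{(R-b)^+}^R\Pr[\mathrm{Bin}(m-t,\tfrac18)\le u]\,du .$$
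This function is nondecreasing, is $1$-Lipschitz and vanishes at zero. Put $\rho_t=\psi_t(1)$.

As long as $\frac14<\rho_t<1$, the adversary can send the query to either advertiser. If the desired advertiser is losing, the adversary raises its bid to the least value that wins strictly. The winning score increases by at most $1/m$. A query sent to the first advertiser spends between $\frac14$ and $1$ of its budget.

Consider the potential that, after step $t$, equals the revenue so far plus $V_{m-t}(R)+\frac7{32}(m-t)$. It starts at no more than OPT and ends at the total revenue. For the budget $R$ before step $t$, we have $V_{m-t+1}(R)=V_{m-t}(R)+\rho_t/8$. So step $t$ changes the potential by the winning score minus $\rho_t/8+7/32$. Under raises of the above kind, this gives
$$\text{revenue}\le\mathrm{OPT}+1+\sum_t(\rho_t-\tfrac14)(I_t-\tfrac18).\tag{11}$$

Define the *slack* before step $t$ as $u_t=R-(m-t+1)/8$, so that $u_1=0$. To steer toward a target in $\{0,\sqrt k\}$, the adversary sends the query to the first advertiser exactly when the slack exceeds the target. Each step moves the slack in the direction of the target by between $\frac18$ and $\frac78$. The slack stays in $[-1,\sqrt k+1]$, and after $\tau=\lceil9\sqrt k\rceil$ steps it remains within $1$ of the target.

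For $t\le m/2$, the Berry–Esseen theorem gives
$$\rho_t=\Phi(u_t/\sigma_t)+O(k^{-1/2}),\qquad\sigma_t^2=\tfrac7{64}(m-t)\in[\tfrac7{16}k,\tfrac78k],$$
where $\Phi$ is the standard normal distribution function. So for large $k$ the condition $\frac14<\rho_t<1$ is maintained during steering.

Fill the first half of the horizon with $\lfloor m/(4\tau)\rfloor=\Theta(\sqrt k)$ pairs of intervals of length $\tau$. For a given pair, let $Z$ be the sum of $I_t-\frac18$ over its second interval. Throughout the pair, the adversary steers toward $\sqrt k$ if $Z<0$, and toward $0$ otherwise. This needs lookahead $2\tau$. After the last pair it makes no raises.

At a step outside the second intervals, $\rho_t$ is independent of $I_t$, so its term in (11) has mean zero. In a second interval, $\rho_t$ is within $O(k^{-1/2})$ of $\frac12$ if $Z\ge0$. If $Z<0$, it is within $O(k^{-1/2})$ of a deterministic number $\rho^+\ge\Phi(1)$. The interval's expected contribution to (11) is therefore
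$$-(\rho^+-\tfrac12)\,\mathbb E[(-Z)^+]+O(1)=-\Omega(k^{1/4}),$$
since $Z$ is a centered binomial variable of variance $\Theta(\sqrt k)$. Summing over the pairs gives an expected loss of $\Omega(k^{3/4})$, which proves Theorem 2.4. $\square$

## 7. CONCLUSION

The $1-O(1/\sqrt k)$ guarantee for stochastic adwords withstands helpful changes that anticipate $O(m/k)$ queries, and no more. Beyond that point the optimal loss grows by the factor $(1+o(1))(\ln L)/\pi$, and knowing the distribution does not prevent it.

Several questions remain. We have not determined how many advertisers the lower bound needs. We also do not know whether pairwise independence alone, with no adversary, forces the logarithm in Theorem 2.3. Finally, our sharp upper bound uses the minimax theorem and, for unsaturated instances, the consumptions. We expect that neither is essential.

**CONJECTURE 7.1.** *Against helpful adversaries with lookahead $Lm/k$, a polynomial time algorithm that is not given the $C_i$ achieves the ratio $1-(1+o(1))\ell(k,L)$ on all instances with $\min_ik_i\ge k$.*

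## REFERENCES

ARGUE, C. J., GUPTA, A., MOLINARO, M., AND SINGLA, S. 2022. Robust secretary and prophet algorithms for packing integer programs. In *SODA*. arXiv:2112.12920.

BALSEIRO, S., LU, H., AND MIRROKNI, V. 2023. The best of many worlds: Dual mirror descent for online allocation problems. *Operations Research 71*. arXiv:2011.10124.

BLUM, A. AND SPENCER, J. 1995. Coloring random and semi-random k-colorable graphs. *J. Algorithms 19*.

BURKHOLDER, D. L. 1973. Distribution function inequalities for martingales. *Ann. Probab. 1*.

DEVANUR, N. R., JAIN, K., SIVAN, B., AND WILKENS, C. A. 2011. Near optimal online algorithms and fast approximation algorithms for resource allocation problems. In *EC*.

DEVANUR, N. R., SIVAN, B., AND AZAR, Y. 2012. Asymptotically optimal algorithm for stochastic adwords. In *EC*.

ESFANDIARI, H., KORULA, N., AND MIRROKNI, V. 2015. Online allocation with traffic spikes: Mixing adversarial and stochastic models. In *EC*. arXiv:1711.05764.

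FEIGE, U. AND KILIAN, J. 2001. Heuristics for semirandom graph problems. *J. Comput. Syst. Sci. 63*.

FICHTENBERGER, H., HENZINGER, M., AND UPADHYAY, J. 2023. Constant matters: Fine-grained error bound on differentially private continual observation. In *ICML*.

GARG, P., KALE, S., ROHWEDDER, L., AND SVENSSON, O. 2020. Robust algorithms under adversarial injections. In *ICALP*. arXiv:2004.12667.

GEBELEIN, H. 1941. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. *Z. Angew. Math. Mech. 21*.

GHUGE, R., SINGLA, S., AND WANG, Y. 2025. Single-sample and robust online resource allocation. arXiv:2505.02963.

IMMORLICA, N., SINGLA, S., AND WAGGONER, B. 2020. Prophet inequalities with linear correlations and augmentations. In *EC*.

KARP, R. M., VAZIRANI, U. V., AND VAZIRANI, V. V. 1990. An optimal algorithm for on-line bipartite matching. In *STOC*.

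KESSELHEIM, T., RADKE, K., TÖNNIS, A., AND VÖCKING, B. 2014. Primal beats dual on online packing LPs in the random-order model. In *STOC*.

KWAPIEŃ, S. AND PEŁCZYŃSKI, A. 1970. The main triangle projection in matrix spaces and its applications. *Studia Math. 34*.

LARSEN, K. G., PABBARAJU, C., AND SHETTY, A. 2026. Learning with monotone adversarial corruptions. arXiv:2601.02193.

MEHTA, A., SABERI, A., VAZIRANI, U., AND VAZIRANI, V. 2005. Adwords and generalized on-line matching. In *FOCS*.

MENSHOV, D. 1923. Sur les séries de fonctions orthogonales. *Fund. Math. 4*.

MOITRA, A., PERRY, W., AND WEIN, A. S. 2016. How robust are reconstruction thresholds for community detection? In *STOC*.

RADEMACHER, H. 1922. Einige Sätze über Reihen von allgemeinen Orthogonalfunktionen. *Math. Ann. 87*.
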